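\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NP}{\textnormal{NP}}
\newcommand{\WP}{\textnormal{W[P]}}
\newcommand{\betaP}{\beta_2\textnormal{P}}
\newcommand{\cB}{\mathcal B}
\newcommand{\bB}{\bar{\mathcal B}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\PList}{\textnormal{(InvLFP-List)}}
\newcommand{\PDeg}{\textnormal{(InvLFP-Deg)}}
\newcommand{\PNum}{\textnormal{(InvLFP-Num)}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the complexity of inverse linear programs\\ with several optimal bases}
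\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an LP in standard form with $m$ rows whose objective function and right-hand side depend affinely on a parameter chosen from a polyhedron. Buchheim and Duer showed that it is tractable to decide whether a given basis can be made the only optimal basis, but $\NP$-complete to decide whether it can be made optimal. We determine how far their positive result extends when $t$ bases are tolerated instead of one.
If all optimal bases must belong to a list of $t$ bases, the problem is $\NP$-complete, even if the list consists of one basis and some of its neighbors. We solve it in time $3^{t/3}$ times a polynomial and show that the base $3^{1/3}$ is optimal under the Strong Exponential Time Hypothesis (SETH).
If the target basis must be optimal and at most $t$ bases may induce its basic solution, with $t$ given in unary, time $m^{\lfloor\log_2 t\rfloor}$ times a polynomial suffices. This problem is complete for polynomial time with log-squared nondeterminism, so it is neither tractable nor $\NP$-hard under the Exponential Time Hypothesis.
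If $t$ instead bounds the total number of optimal bases, the problem is $\NP$-complete and solvable in time $m^{t-1}$ times a polynomial.
Under SETH, both exponents are optimal up to an additive constant. All lower bounds hold for a fixed objective function.
\end{abstract}

\section{Introduction}\label{sec:intro}

In inverse optimization, one prescribes the outcome of an optimization problem and searches for input data that produce it. For a linear program (LP), the prescribed outcome need not be a vector of numbers. It can also be a basis, which specifies the activities that may be used and the resources that are exhausted, while the quantities are left open. This is a natural target when the right-hand side is adjustable, because the quantities then change with the adjustment.

Buchheim and Duer~\cite{BD25} found that the complexity of reaching a target basis depends on how ties are treated. It is $\NP$-complete to decide whether the basis can be made optimal (optimistic scenario), whereas one can decide in polynomial time whether it can be made the only optimal basis (pessimistic scenario). They attribute the difference to degeneracy, observing that the target basis is one of exponentially many optimal bases in their reduction.

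This leaves open the entire range between one optimal basis and exponentially many. A planner will often accept several bases, or tolerate a few ties. For target \emph{solutions}, passing from one target to an explicit list does not affect tractability~\cite[Section~5]{BD25}. We ask whether the same is true for bases, and how much degeneracy is needed for hardness.

\paragraph{Related literature.}
We refer to~\cite{AO01} for the classical theory of inverse optimization and to~\cite{CMZ25} for a survey. The closest earlier results are the two just mentioned~\cite[Theorems~6 and~7]{BD25}. We are not aware of any result for the range between them. Recent work on partial inverse problems~\cite{Gruene26} concerns $\NP$-hard forward problems and targets given by required and forbidden elements.

In bilevel linear optimization, the effect of bounding the dimensions of the lower level is studied in~\cite{KP25,BD26}. In particular, Buchheim and Duer~\cite{BD26} prove that the optimistic problem in natural form is $\WP$-complete in the number of follower variables. They force a binary vector of small weight by an LP with few variables and evaluate a circuit by linear inequalities. We use both ideas; the first goes back to the gadget of Jeroslow~\cite{Jer85}. Our algorithms, however, have to work without any bound on the dimensions of the LP.

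Exploring optimal bases by pivoting is a standard technique of multiparametric programming~\cite{GN72}. In interval linear programming, basis stability asks whether one basis is optimal for all admissible data~\cite{Hla14}. In contrast, we look for one choice of the data and impose a condition on all bases that are optimal for it.

\paragraph{Our contribution.}
We consider three ways of tolerating $t$ bases and prove a lower bound and a matching algorithm for each. Below, $m$ is the number of rows and $L$ the input length, with $t$ given in unary.

First, we require all optimal bases to belong to a list of $t$ bases. Unlike a list of solutions, this makes the pessimistic problem $\NP$-complete, even if every listed basis is at most one pivot away from a common basis. We give an algorithm with running time $3^{t/3}L^{O(1)}$ and show that, under SETH, the base $3^{1/3}\approx1.442$ cannot be lowered. Without any assumption, the largest possible number of connected components of the set of successful parameters is $3^{t/3}$ up to a factor $O(t)$.

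Second, we require the target basis to be optimal and allow at most $t$ bases to induce its basic solution. This problem is solvable in time $m^{\lfloor\log_2t\rfloor}L^{O(1)}$ and is complete for the class $\betaP$ of problems with certificates of length $O(\log^2L)$. Under the Exponential Time Hypothesis (ETH), polynomially many tied bases thus suffice to destroy tractability, but they do not suffice for $\NP$-hardness.

Third, we require the target basis to be one of at most $t$ optimal bases. Ties between different vertices turn out to be much more expensive than ties at one vertex: the problem is $\NP$-complete, and the running time becomes $m^{t-1}L^{O(1)}$. Under SETH, both $\lfloor\log_2t\rfloor$ and $t-1$ are the best exponents up to an additive constant.

The algorithms allow the objective function and the right-hand side to be coupled, whereas the lower bounds only vary the right-hand side. Our sharpest bounds for the first and third problem use unbounded optimal sets. For polygons, we still obtain $\NP$-hardness of both, no running time $2^{o(t)}L^{O(1)}$ for the first under ETH, and the exponent $t-2$ for the third under SETH.

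\paragraph{Outline.}
Section~\ref{sec:prel} defines the problems and provides the common tools. Target lists are treated in Section~\ref{sec:list}, bounded degeneracy in Section~\ref{sec:deg}, and a bounded number of optimal bases in Section~\ref{sec:num}. Section~\ref{sec:concl} gives an overview of the results.

\section{Preliminaries}\label{sec:prel}

The forward problem is always an LP in standard form,
\begin{equation}
  \min\,\{c(x)^\top y \mid Ay=b(x),\ y\ge0\}, \tag{LP$_x$}\label{eq:lp}
\end{equation}
where $b(x)\coloneqq Bx+b$ and $c(x)\coloneqq Cx+c$. All data are rational, $A\in\Q^{m\times n}$ has rank $m$, and $x$ ranges over $X=\{x\in\R^k\mid Dx\le d\}$. A \emph{basis} is a set $\cB\subseteq[n]\coloneqq\{1,\dots,n\}$ indexing $m$ linearly independent columns. Its \emph{basic solution} $y^{\cB}(x)$ is the solution of $Ay=b(x)$ with support in $\cB$; it is an affine function of $x$. As in~\cite{BD25}, a basis is called \emph{feasible} or \emph{optimal} if its basic solution is. In particular, an optimal basis need not be dual feasible. We write $\cO(x)$ for the set of optimal bases of~\eqref{eq:lp}.

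We study the following variants of the inverse linear feasibility problem. In each of them, $A,B,b,C,c$ and $X$ are part of the input.

\medskip
\noindent\underline{\textsc{Target List}}\hfill\PList\\[0.5ex]
\begin{tabular}{@{}lp{0.8\textwidth}}
Given: & A list $\cF$ of $t$ bases.\\
Question: & Is there an $x\in X$ with $\emptyset\ne\cO(x)\subseteq\cF$?
\end{tabular}

\medskip
\noindent\underline{\textsc{Target Basis of Bounded Degeneracy}}\hfill\PDeg\\[0.5ex]
\begin{tabular}{@{}lp{0.8\textwidth}}
Given: & A basis $\bB$ and an integer $t\ge1$ in unary.\\
Question: & Is there an $x\in X$ such that $\bB\in\cO(x)$ and at most $t$ bases have the basic solution $y^{\bB}(x)$?
\end{tabular}

\medskip
\noindent\underline{\textsc{Target Basis among Few Optimal Bases}}\hfill\PNum\\[0.5ex]
\begin{tabular}{@{}lp{0.8\textwidth}}
Given: & A basis $\bB$ and an integer $t\ge1$ in unary.\\
Question: & Is there an $x\in X$ with $\bB\in\cO(x)$ and $|\cO(x)|\le t$?
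\end{tabular}
\medskip

\noindent The above is the \emph{optimistic} scenario of \PDeg. Its \emph{pessimistic} scenario additionally requires $y^{\bB}(x)$ to be the only optimal solution. A parameter $x$ with the requested property is a \emph{witness}. For $t=1$, both \PList\ and \PNum\ are the pessimistic target basis problem of~\cite{BD25}. Dropping the bound $t$ from \PNum\ or from the optimistic scenario of \PDeg\ gives the optimistic one.

We denote the input length by $L$. Dimensions are encoded in unary and matrices as lists of their nonzero entries. This convention matters only for the lower bounds with fixed $t$.

\paragraph{Pivots.}
Let $A_{[J]}$ consist of the columns indexed by $J$, and abbreviate $(\cB\setminus\{i\})\cup\{j\}$ by $\cB-i+j$. Two bases related in this way are \emph{neighbors}. For a basis $\cB$ and $j\notin\cB$, let $\delta$ be the vector with $A\delta=0$, $\delta_j=1$ and support in $\cB\cup\{j\}$. For $i\in\cB$, the set $\cB-i+j$ is a basis if and only if $\delta_i\neq0$. Its basic solution is then $y-(y_i/\delta_i)\delta$, where $y$ is that of $\cB$. The possible outcomes of the ratio test form the set
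\[
  \Pi(\cB,j)\coloneqq\{\cB-i+j\mid i\in\cB,\ \delta_i<0\},
\]
which has at most $m$ elements and does not depend on the right-hand side. We use four standard facts; see~\cite{Sch86}.
\begin{itemize}
\item[(F1)] A basis induces a given solution $y$ of $Ay=b(x)$ if and only if it contains $\supp y$.
\item[(F2)] Fix a right-hand side for which $\cB$ is feasible, and let $\Pi(\cB,j)\ne\emptyset$. Then $\Pi(\cB,j)$ has a feasible member, and all feasible members have the same basic solution. If no basis has a vanishing basic variable, exactly one member is feasible.
\item[(F3)] Every optimal basic solution is induced by a dual feasible basis.
\item[(F4)] A point in the relative interior of a non-empty polyhedron $R$, given by rational inequalities, can be computed in polynomial time. An affine function that is nonnegative on $R$ and vanishes at such a point vanishes on all of $R$.
\end{itemize}
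The next two lemmas are also folklore. We include proofs since our optimal bases need not be dual feasible.

\begin{lemma}\label{lem:conn}
The bases containing a given index set are connected under the neighbor relation, and so is $\cO(x)$. Given one member of either family, where $x$ is rational, we can thus list the family or find that it has more than $t$ members, in time polynomial in $L$, $t$ and the size of $x$.
\end{lemma}
\begin{proof}
The first claim follows from the exchange property of bases. The optimal set is a pointed polyhedron, so its vertices are connected by bounded edges. By (F1), it remains to find neighboring bases for the ends $y,y'$ of such an edge. For $J\coloneqq\supp y\cup\supp y'$, the kernel of $A_{[J]}$ is one-dimensional. Extend $J$ to a set $J'$ of size $m+1$ and rank $m$. The kernel of $A_{[J']}$ is spanned by $y'-y$. Distinct vertices have incomparable supports, so there are $i\in\supp y\setminus\supp y'$ and $j\in\supp y'\setminus\supp y$. Then $J'\setminus\{j\}$ and $J'\setminus\{i\}$ are neighboring bases inducing $y$ and $y'$. The last claim follows by breadth-first search.
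\end{proof}

\begin{lemma}\label{lem:exp}
If $\cB$ and $\cB'$ are bases, then at least $2^{|\cB\setminus\cB'|}$ bases contain $\cB\cap\cB'$.
\end{lemma}
\begin{proof}
For every $I\subseteq\cB\setminus\cB'$, extend $\cB\setminus I$ to a basis by elements of $\cB'$. The result meets $\cB$ exactly in $\cB\setminus I$, so these bases are distinct.
\end{proof}

\paragraph{Selection problems.}
ETH asserts that 3-SAT with $\nu$ variables needs time $2^{\Omega(\nu)}$. SETH asserts that for every $\varepsilon>0$ there is a clause width for which satisfiability cannot be decided in time $O((2-\varepsilon)^\nu)$~\cite{IP01}. The class $\betaP$ consists of the problems decidable in polynomial time with $O(\log^2L)$ nondeterministic bits~\cite{KF80,PY96}; hardness refers to polynomial-time many-one reductions. A problem with parameter $t$ belongs to $\WP$ if it is decidable in time $f(t)L^{O(1)}$ with $f(t)\log L$ nondeterministic bits, for a computable $f$. Deciding whether a circuit accepts an input of a given weight is $\WP$-complete in that weight~\cite{FG06}.

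All our reductions start from the following problem \textsc{Selection}. We are given integers $g\ge1$ and $q\ge2$ and a circuit $\Gamma$ of binary NAND gates with inputs $u_{j,a}$ for $j\in[g]$ and $a\in[q]$. For $\sigma\in[q]^g$, let $u^\sigma_{j,a}=1$ if $a=\sigma_j$ and $u^\sigma_{j,a}=0$ otherwise. We call $\sigma$ \emph{accepted} if $\Gamma(u^\sigma)=1$, and ask whether an accepted $\sigma$ exists. The size $|\Gamma|$ counts inputs and gates. The next lemma is the usual grouping of variables; compare~\cite{PW10}.

\begin{lemma}\label{lem:sel}
For every $\varepsilon>0$, the problem \textsc{Selection} has the following properties.
\begin{itemize}
\item[(i)] For $q=2$, it is $\NP$-hard and, under ETH, not solvable in time $2^{o(g)}|\Gamma|^{O(1)}$.
\item[(ii)] For $q=3$, it is not solvable in time $(3-\varepsilon)^g|\Gamma|^{O(1)}$ under SETH.
\item[(iii)] For fixed $g\ge2$, it is not solvable in time $O(|\Gamma|^{g-\varepsilon})$ under SETH.
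\item[(iv)] For $q=2^g$, it is $\betaP$-hard and, under ETH, not solvable in time $|\Gamma|^{o(\log|\Gamma|)}$.
\item[(v)] It is $\WP$-hard in the parameter $g$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Phi$ be a circuit with $\nu$ inputs, and let $q^g\ge2^\nu$. The circuit $\Gamma$ reads $\sigma_1-1,\dots,\sigma_g-1$ as the digits of a number in base $q$ and passes the last $\nu$ binary digits of this number to $\Phi$. Some $\sigma$ is accepted if and only if $\Phi$ is satisfiable. The size of $\Gamma$ is $O(|\Phi|)+q\,(g\log q)^{O(1)}$, and it can be written down in nearly linear time.

For (i), take $g=\nu$. For (ii), take $g=\lceil\nu/\log_23\rceil$. For (iii), take $q=2^{\lceil\nu/g\rceil}$, so that $|\Gamma|\le2^{\nu/g}\nu^{O(1)}$ for formulas of bounded clause width. For (iv), take $g=\lceil\sqrt\nu\,\rceil$. A 3-SAT formula then gives $|\Gamma|=2^{O(\sqrt\nu)}$. The verifier of a problem in $\betaP$ gives a circuit $\Phi$ of polynomial size with $\nu=O(\log^2L)$, so that $|\Gamma|=L^{O(1)}$.

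For (v), let $\Phi$ have $q$ inputs and let $g$ be the required weight. The circuit $\Gamma$ checks that $\sigma$ is injective and passes $\bigvee_ju_{j,a}$ to the $a$-th input of $\Phi$.
\end{proof}

Circuits will be evaluated inside the parameter set. We need the standard linear encoding to tolerate slightly fractional inputs.

\begin{lemma}\label{lem:poly}
Let $\eta\coloneqq2^{-|\Gamma|}\le\frac14$. In nearly linear time one can construct a polytope $X_\Gamma\subseteq[0,1]^{|\Gamma|}$, of encoding length $O(|\Gamma|\log|\Gamma|)$, whose coordinates include the $u_{j,a}$ and satisfy $\sum_au_{j,a}=1$ for all $j$, such that:
\begin{itemize}
\item[(i)] If $\sigma$ is accepted, then some $x\in X_\Gamma$ has $u=u^\sigma$.
\item[(ii)] If some $x\in X_\Gamma$ has $u_{j,\sigma_j}>1-\eta$ for all $j$, then $\sigma$ is accepted.
\end{itemize}
\end{lemma}
\begin{proof}
Use one coordinate in $[0,1]$ for every input and every gate. Impose $\sum_au_{j,a}=1$, fix the output to $1$, and for a gate $v$ with predecessors $v',v''$ require
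\[
  v\ge1-v',\qquad v\ge1-v'',\qquad v\le2-v'-v''.
\]
The Boolean evaluation at $u^\sigma$ proves (i). In (ii), each input differs from its value in $u^\sigma$ by less than $\eta$. If $v'$ and $v''$ differ from their Boolean values by less than $e$, the three inequalities show that $v$ does so by less than $2e$. The error at the output is thus less than $2^{|\Gamma|}\eta=1$, so its Boolean value is $1$.
\end{proof}

\section{Target list}\label{sec:list}

An optimal set that lies in a finite list of solutions is a single point, by convexity. A list of bases, however, can accommodate optimal sets of many different shapes. Choosing among them is hard.

\begin{theorem}[Target list, RHS]\label{thm:list-hard}
Problem \PList\ is $\NP$-hard. Under SETH, it cannot be solved in time $\gamma^tL^{O(1)}$ for any $\gamma<3^{1/3}$. Both statements hold even if the objective function is zero and $\cF$ consists of one basis and some of its neighbors.
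\end{theorem}
\begin{proof}
Given an instance of \textsc{Selection}, let $X\coloneqq X_\Gamma$ and define, for $j\in[g]$,
\begin{equation}\label{eq:h}
  h_{j,a}\coloneqq2-u_{j,a}\quad(a\in[q]),\qquad h_{j,q+1}\coloneqq h_{j,q+2}\coloneqq1+\eta .
\end{equation}
These are affine functions of $x$ with values in $[1,2]$. (The constant is duplicated for later use in Section~\ref{sec:num}.) Let $M_j\subseteq[q+2]$ be the set of indices $a$ minimizing $h_{j,a}$. Call $j$ \emph{settled} if $u_{j,a}>1-\eta$ for some $a\in[q]$. In this case $M_j=\{a\}$. Otherwise, $M_j$ contains both $q+1$ and $q+2$. By Lemma~\ref{lem:poly}, some $x\in X$ settles all $j$ if and only if some $\sigma$ is accepted.

Consider the LP with objective function zero and constraints
\begin{equation}\label{eq:star}
  w_j-\sum_{i\ne j}w_i+z_{j,a}=h_{j,a}\quad(j\in[g],\ a\in[q+2]),\qquad w,z\ge0 .
\end{equation}
Let $\bB$ consist of all variables $z_{j,a}$ and set $\cB_{j,a}\coloneqq\bB-z_{j,a}+w_j$. We claim that
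\begin{equation}\label{eq:star-bases}
  \cO(x)=\{\bB\}\cup\{\cB_{j,a}\mid j\in[g],\ a\in M_j\}\qquad\text{for all }x\in X.
\end{equation}
Optimal and feasible bases coincide, and $\bB$ is feasible. A basis containing $p\ge1$ of the $w$-variables omits $p$ of the $z$-variables, and the $w$-coefficients of the corresponding $p$ rows are linearly independent. These rows therefore have distinct indices $j$. If $p\ge2$, adding two of them shows that the basic solution satisfies
\[
  -2\sum_{i\ne j,j'}w_i=h_{j,a}+h_{j',a'}>0,
\]
so it is infeasible. If $p=1$, the basis is $\bB-z_{j,a}+w_i$. For $i\ne j$ we get $w_i=-h_{j,a}<0$. For $i=j$ we get $w_j=h_{j,a}$ and $z_{j,a'}=h_{j,a'}-h_{j,a}$, while all other $z$-variables are positive. This is feasible exactly for $a\in M_j$, which proves~\eqref{eq:star-bases}.

Now let $\cF\coloneqq\{\bB\}\cup\{\cB_{j,a}\mid j\in[g],\ a\in[q]\}$. By~\eqref{eq:star-bases}, the witnesses are the parameters that settle all $j$. This is a polynomial reduction with $t=gq+1$. Lemma~\ref{lem:sel}(i) yields $\NP$-hardness. For $q=3$ we have $\gamma^t=\gamma\,(\gamma^3)^g$, so the second claim follows from Lemma~\ref{lem:sel}(ii).
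\end{proof}

Note that $\bB$ is optimal for every parameter in this reduction, and that no optimal basis of a witness has a vanishing basic variable. The hardness thus has a different source than in the optimistic problem of~\cite{BD25}. It lies in deciding which constraint terminates each edge of the optimal set.

We now show that the lower bound is attained. The algorithm branches on the outcomes of ratio tests. It never has to guess which reduced costs or basic variables vanish, because a relative interior point makes as few of them vanish as possible. The recurrence is the one known from the Moon--Moser bound on maximal cliques~\cite{MM65}.

\begin{theorem}[Target list]\label{thm:list-alg}
Problem \PList\ belongs to $\NP$ and can be solved in time $3^{t/3}L^{O(1)}$.
\end{theorem}
\begin{proof}
We build one search tree for each $\cB_0\in\cF$. Let
\[
  s(x)\coloneqq c(x)-A^\top A_{[\cB_0]}^{-\top}c(x)_{\cB_0},\qquad T(x)\coloneqq\{j\in[n]\mid s_j(x)=0\}
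\]
be the reduced costs of $\cB_0$ and their zero set. For a set $\cS$ of bases containing $\cB_0$, define the polyhedron
\[
  R(\cS)\coloneqq\{x\in X\mid s(x)\ge0,\ \text{and } y^{\cB}(x)\ge0,\ s(x)_{\cB}=0\text{ for all }\cB\in\cS\}.
\]
For $x\in R(\cS)$, a feasible solution is optimal if and only if its support lies in $T(x)$. In particular, $\cS\subseteq\cO(x)$.

The nodes of the tree are pairs $(\cS,\cU)$ of chosen and undecided bases, and the root is $(\{\cB_0\},\cF\setminus\{\cB_0\})$. A node is processed as follows.
\begin{enumerate}
\item If $R(\cS)$ is empty, discard the node. Otherwise compute a point $x^\circ$ in its relative interior.
\item Suppose there are $\cB\in\cS$ and $j\in T(x^\circ)\setminus\cB$ such that $\Pi\coloneqq\Pi(\cB,j)$ is non-empty and disjoint from $\cS$. Fix one such pair and create the child $(\cS\cup\{\cB'\},\,\cU\setminus\Pi)$ for every $\cB'\in\Pi\cap\cU$.
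\item If there is no such pair, test $\cO(x^\circ)\subseteq\cF$ by Lemma~\ref{lem:conn}, and accept if this holds.
\end{enumerate}
Each node takes polynomial time. If a node has $p\ge1$ children, each of them has $p$ fewer undecided bases. Since $p\le3^{p/3}$ for all positive integers $p$, induction shows that a tree has at most $3^{(t-1)/3}$ leaves. Its depth is less than $t$. This gives the running time. Clearly, the algorithm only accepts if it has found a witness.

Conversely, let $x^*$ be a witness. By (F3), there is a dual feasible basis $\cB_0\in\cO(x^*)\subseteq\cF$, and we consider its tree. To break ties in the analysis, we use the perturbation of Charnes~\cite{Cha52},
\[
  b^*\coloneqq b(x^*)+A_{[\cB_0]}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^\top .
\]
For the right-hand side $b^*$, every basic variable of every basis is a nonzero polynomial in $\varepsilon$. For small $\varepsilon>0$, therefore, no basic variable vanishes, $\cB_0$ is feasible for $b^*$, and every basis that is feasible for $b^*$ is feasible for $b(x^*)$. Let $\cP$ be the set of bases that are contained in $T(x^*)$ and feasible for $b^*$. Then $\cB_0\in\cP\subseteq\cO(x^*)\subseteq\cF$.

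Call a node \emph{good} if $\cS\subseteq\cP\subseteq\cS\cup\cU$. The root is good. At a good node we have $x^*\in R(\cS)$, and hence $T(x^\circ)\subseteq T(x^*)$ by (F4). If Step~2 applies, all members of $\Pi$ are thus contained in $T(x^*)$. By (F2), exactly one of them belongs to $\cP$. It is not in $\cS$, so it is in $\cU$, and the corresponding child is good. Consequently, some good node reaches Step~3. It suffices to show that this node satisfies
\begin{equation}\label{eq:incl}
  \cO(x^\circ)\subseteq\cO(x^*).
\end{equation}

Let $\hat\cB\in\cO(x^\circ)$, let $v\coloneqq y^{\hat\cB}(x^\circ)$, and write $T\coloneqq T(x^\circ)$. The set $T$ contains $\supp v$ and every member of $\cS$. Consider the auxiliary LP
\begin{equation}\label{eq:aux}
  \min\Big\{\sum_{j\in T\setminus\supp v}y_j\ \Big|\ A_{[T]}y_T=\beta,\ y_T\ge0\Big\}.
\end{equation}
For $\beta=b^*$, run the simplex method on~\eqref{eq:aux}, starting from $\cB_0$. The LP is nondegenerate and its objective is bounded below, so the method ends in a basis $\cB_1$ that is dual feasible for~\eqref{eq:aux}. It never leaves $\cS$. Indeed, a pivot from $\cB\in\cS$ with entering index $j\in T$ leads to the only member of $\Pi(\cB,j)$ that is feasible for $b^*$. As Step~2 does not apply, $\Pi(\cB,j)$ contains a member of $\cS\subseteq\cP$, which must be this one.

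Hence $\cB_1\in\cS$, so $\cB_1$ is feasible for $\beta=b(x^\circ)$ as well. Dual feasibility does not depend on $\beta$, so $\cB_1$ is optimal for~\eqref{eq:aux} with $\beta=b(x^\circ)$. The only optimal solution of the latter LP is $v$, since $v$ has value zero and the columns in its support are independent. Thus $y^{\cB_1}(x^\circ)=v$. The entries of $y^{\cB_1}$ are nonnegative on $R(\cS)$, so (F4) gives
\[
  \supp y^{\cB_1}(x^*)\subseteq\supp v\subseteq\hat\cB .
\]
By (F1), the bases $\hat\cB$ and $\cB_1\in\cO(x^*)$ have the same basic solution at $x^*$. This proves~\eqref{eq:incl}, so the node accepts. Finally, $\cB_0$ and the path to an accepting node form a polynomial certificate.
\end{proof}

The constant $3^{1/3}$ can also be seen in the geometry of the problem, without any complexity assumption.

\begin{corollary}\label{cor:comp}
The set of witnesses of \PList\ has at most $t\,3^{(t-1)/3}$ connected components. For every $t=3g+1$ with $g\ge1$, there is an instance for which it has $3^{(t-1)/3}$ components.
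\end{corollary}
\begin{proof}
For a witness $x^*$, consider the good leaf found above. All points $x\ne x^*$ of the segment from $x^*$ to $x^\circ$ lie in the relative interior of $R(\cS)$ and have $T(x)=T(x^\circ)$. The proof of~\eqref{eq:incl} applies to each of them, so the segment consists of witnesses. Every component thus contains the point $x^\circ$ of some leaf.

For the example, use~\eqref{eq:star} and its list $\cF$ with $q=3$ and $\eta=\frac14$, and let $X$ be the product of the $g$ triangles $\{u_j\ge0\mid\sum_au_{j,a}=1\}$. A witness lies in one of three separated corners of each triangle, which gives $3^g$ components.
\end{proof}

Adding $\cB_{1,q+1}$ to the list in this example does not change the witnesses, and for $g\ge2$ neither does adding $\cB_{2,q+1}$ as well. This covers the other values $t\ge7$ up to a constant factor.

\section{Target basis of bounded degeneracy}\label{sec:deg}

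We return to a single target basis and limit the degeneracy of its basic solution. The forward LP in the next proof is a $q$-ary version of the gadget in~\cite{Jer85,BD25} and is close in spirit to that of~\cite{BD26}. What matters here is that a choice among $q$ alternatives only doubles the number of optimal bases, however large $q$ is.

\begin{theorem}[Bounded degeneracy, RHS]\label{thm:deg-hard}
In both scenarios, and even if the objective function is fixed, problem \PDeg\ is $\betaP$-hard and $\WP$-hard in the parameter $t$. Under ETH, it cannot be solved in time $L^{o(\log L)}$. Under SETH, it cannot be solved in time $O(L^{\lfloor\log_2t\rfloor-\varepsilon})$ for any fixed $t\ge4$ and $\varepsilon>0$.
\end{theorem}
\begin{proof}
Given an instance of \textsc{Selection}, let $X\coloneqq X_\Gamma$ and consider
\begin{equation}\label{eq:cube}
  \min\Big\{-\sum_{j=1}^gw_j\ \Big|\ w_j+z_{j,a}=1-u_{j,a}\ \ (j\in[g],\ a\in[q]),\ \ w,z\ge0\Big\}.
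\end{equation}
The target basis $\bB$ consists of all $z$-variables, so its basic solution has $w=0$. The unique optimal solution of~\eqref{eq:cube} has $w_j=1-\max_au_{j,a}$. Hence $\bB$ is optimal if and only if $u=u^\sigma$ for some $\sigma$. By Lemma~\ref{lem:poly}, this can be achieved if and only if some $\sigma$ is accepted.

If $u=u^\sigma$, the support of the optimal solution consists of the $z_{j,a}$ with $a\ne\sigma_j$. The constraint matrix is block diagonal, with $g$ blocks of $q$ rows and $q+1$ columns. A basis containing this support is obtained by adding either $w_j$ or $z_{j,\sigma_j}$ for each $j$. So there are exactly $2^g$ optimal bases, and the reduction is correct in both scenarios for every $t\ge2^g$. Its output has length $L=O(|\Gamma|\log|\Gamma|+t)$ and is computed in nearly linear time.

The first three claims follow from Lemma~\ref{lem:sel}(iv) and~(v) with $t=2^g$, noting that $t=q\le|\Gamma|$ in~(iv). The last one follows from Lemma~\ref{lem:sel}(iii) with $g=\lfloor\log_2t\rfloor$.
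\end{proof}

For the algorithm, write $\bar y(x)\coloneqq y^{\bB}(x)$ and $s(x,\mu)\coloneqq c(x)-A^\top\mu$. For $Z\subseteq\bB$, let $Q(Z)$ be the polyhedron of all $(x,\mu)\in X\times\R^m$ with
\[
  \bar y(x)\ge0,\qquad\bar y(x)_Z=0,\qquad s(x,\mu)\ge0,\qquad s(x,\mu)_{\bB\setminus Z}=0 .
\]
By complementary slackness, $\bB$ is optimal and $\mu$ is dual optimal at every point of $Q(Z)$. Small degeneracy allows us to choose $Z$ small.

\begin{lemma}\label{lem:Z}
If $x^*\in X$ and $\bB\in\cO(x^*)$, then there are $Z\subseteq\bB$ and $\mu^*$ such that $(x^*,\mu^*)\in Q(Z)$ and at least $2^{|Z|}$ bases contain $\bB\setminus Z$. All these bases induce $\bar y(x^*)$. If $\bar y(x^*)$ is the only optimal solution, we can in addition achieve $s_j(x^*,\mu^*)>0$ for all $j\notin\bB$.
\end{lemma}
\begin{proof}
Let $c'$ arise from $c(x^*)$ by subtracting $\varepsilon$ from each entry outside $\bB$. If $\bar y(x^*)$ is the only optimal solution, it remains optimal for $c'$ for some $\varepsilon>0$, because the feasible set has finitely many vertices and extreme rays. Otherwise take $\varepsilon=0$. By (F3), some basis $\cB'$ inducing $\bar y(x^*)$ is dual feasible for $c'$. Let $\mu^*$ be its dual basic solution and $Z\coloneqq\bB\setminus\cB'$. The support of $\bar y(x^*)$ lies in $\bB\cap\cB'=\bB\setminus Z$. The vector $s(x^*,\mu^*)$ vanishes on this set, is nonnegative on $Z$, and is at least $\varepsilon$ outside $\bB$. Lemma~\ref{lem:exp} and (F1) complete the proof.
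\end{proof}

\begin{theorem}[Bounded degeneracy]\label{thm:deg-alg}
In both scenarios, problem \PDeg\ can be solved in time $m^{\lfloor\log_2t\rfloor}L^{O(1)}$. It belongs to $\betaP$ and, with parameter $t$, to $\WP$.
\end{theorem}
\begin{proof}
For every $Z\subseteq\bB$ with $|Z|\le\log_2t$ and $Q(Z)\ne\emptyset$, compute a point $(x^\circ,\mu^\circ)$ in the relative interior of $Q(Z)$ and test whether $x^\circ$ is a witness. The bases inducing $\bar y(x^\circ)$ are counted by Lemma~\ref{lem:conn}. Uniqueness of the optimal solution is tested by maximizing $\sum_{j\notin\bB}y_j$ over the optimal set. There are at most $(m+1)^{\lfloor\log_2t\rfloor}\le t\,m^{\lfloor\log_2t\rfloor}$ sets $Z$.

Let $x^*$ be a witness, and choose $Z$ and $\mu^*$ by Lemma~\ref{lem:Z}. Then $2^{|Z|}\le t$, so $Z$ is considered. By (F4), we have $\supp\bar y(x^*)\subseteq\supp\bar y(x^\circ)$. By (F1), every basis inducing $\bar y(x^\circ)$ at $x^\circ$ thus induces $\bar y(x^*)$ at $x^*$, so there are at most $t$ of them. In the pessimistic scenario, (F4) also gives $s_j(x^\circ,\mu^\circ)>0$ for all $j\notin\bB$. Every optimal solution at $x^\circ$ is then supported in $\bB$ and equals $\bar y(x^\circ)$. In both scenarios, $x^\circ$ is a witness.

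The set $Z$ is a certificate of $O(\log t\cdot\log(m+1))$ bits, which proves the two membership claims.
\end{proof}

\begin{corollary}\label{cor:deg}
In both scenarios, problem \PDeg\ is $\betaP$-complete and solvable in time $L^{O(\log L)}$. Under ETH, it is neither tractable nor $\NP$-hard.
\end{corollary}

These results also apply to the unmodified optimistic problem of~\cite{BD25}, restricted to instances in which $|\cO(x)|\le t$ whenever $\bB$ is optimal. On such instances that problem coincides with the optimistic scenario of \PDeg, and~\eqref{eq:cube} is of this type. For $t\le2^{L^{o(1)}}$, where $L$ does not count $t$, the algorithm takes time $2^{L^{o(1)}}$. Under ETH, no reduction proving $\NP$-hardness can therefore stay within this bound. In this sense, the exponential degeneracy in the reduction of~\cite{BD25} is necessary.

\section{Target basis among few optimal bases}\label{sec:num}

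In \PNum, the tolerated bases may belong to different vertices. A choice among $q$ alternatives then costs only one additional basis instead of a factor of two.

\begin{theorem}[Few optimal bases, RHS]\label{thm:num-hard}
Even if the objective function is zero, problem \PNum\ is $\NP$-hard and $\WP$-hard in the parameter $t$. Under SETH, it cannot be solved in time $O(L^{t-1-\varepsilon})$ for any fixed $t\ge3$ and $\varepsilon>0$.
\end{theorem}
\begin{proof}
Use the LP~\eqref{eq:star} with $X=X_\Gamma$, target basis $\bB$ and $t\coloneqq g+1$. By~\eqref{eq:star-bases}, the basis $\bB$ is always optimal and $|\cO(x)|=1+\sum_j|M_j|$. We have $|M_j|=1$ if $j$ is settled and $|M_j|\ge2$ otherwise. So the witnesses are again the parameters that settle all $j$. The reduction is polynomial. For fixed $g$, it takes nearly linear time and gives $L=O(|\Gamma|\log|\Gamma|)$. Now apply Lemma~\ref{lem:sel}(i), (v) and~(iii).
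\end{proof}

\begin{theorem}[Few optimal bases]\label{thm:num-alg}
Problem \PNum\ can be solved in time $m^{t-1}L^{O(1)}$. It belongs to $\NP$ and, with parameter $t$, to $\WP$.
\end{theorem}
\begin{proof}
For $Z\subseteq\bB$, let $\cS_Z$ be the set of bases containing $\bB\setminus Z$. By Lemma~\ref{lem:conn}, we can find all $Z$ with $2^{|Z|}\le|\cS_Z|\le t$ in time $m^{\lfloor\log_2t\rfloor}L^{O(1)}$. For each of them we build a search tree with root $\cS_Z$, whose nodes are sets $\cS$ of at most $t$ bases. Let
\[
  Q(Z,\cS)\coloneqq\{(x,\mu)\in Q(Z)\mid y^{\cB}(x)\ge0\text{ for all }\cB\in\cS\}.
\]
If this polyhedron is empty, discard the node. Otherwise compute a point $(x^\circ,\mu^\circ)$ in its relative interior. Then $\bB\in\cO(x^\circ)$, and we accept if $|\cO(x^\circ)|\le t$. If not, $\cO(x^\circ)$ meets $\cS$ without being contained in it. By Lemma~\ref{lem:conn}, there is a pair
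\begin{equation}\label{eq:pair}
  \cB\in\cS\cap\cO(x^\circ),\qquad\cB'=\cB-i+j\in\cO(x^\circ)\setminus\cS .
\end{equation}
We select a set of \emph{candidates} as follows.
\begin{itemize}
\item[(a)] If some pair~\eqref{eq:pair} has $y^{\cB}_i(x^\circ)=0$, fix one such pair. Its basis $\cB'$ is the only candidate.
\item[(b)] Otherwise fix any pair~\eqref{eq:pair}. The candidates are the members of $\Pi(\cB,j)\setminus\cS$.
\end{itemize}
If $|\cS|<t$, each candidate is added to $\cS$ to form one child.

A node has at most $m$ children, and the tree of $Z$ has depth at most $t-2^{|Z|}\le t-1-|Z|$. There are at most $m^r$ sets $Z$ of size $r$, so all trees together have at most $t^2m^{t-1}$ nodes. Each node takes polynomial time, and only witnesses are accepted.

Now let $x^*$ be a witness, and choose $Z$ and $\mu^*$ by Lemma~\ref{lem:Z}. Then $\cS_Z\subseteq\cO(x^*)$, so the tree of $Z$ is built. Call a node \emph{good} if $\cS\subseteq\cO(x^*)$. The root is good, and every good node has $(x^*,\mu^*)\in Q(Z,\cS)$. We show that a good node that does not accept has a candidate in $\cO(x^*)$. Since candidates lie outside $\cS$, this implies $|\cS|<t$ and gives a good child. As the tree is finite, some good node then accepts.

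In case (a), we obtain $y^{\cB}_i(x^*)=0$ from (F4). So $\cB'$ and $\cB$ have the same basic solution at $x^*$, and $\cB'\in\cO(x^*)$.

In case (b), let $\delta$ be the direction belonging to $\cB$ and $j$. We have $y^{\cB'}(x^\circ)=y^{\cB}(x^\circ)+\theta\delta$ with $\theta=-y^{\cB}_i(x^\circ)/\delta_i\ne0$. Feasibility of $\cB'$ gives $\theta>0$, and hence $\cB'\in\Pi(\cB,j)$. Both basic solutions are optimal at $x^\circ$, so $s(x^\circ,\mu^\circ)$ vanishes on $\supp\delta$. By (F4), so does $s(x^*,\mu^*)$, and therefore
\[
  c(x^*)^\top\delta=s(x^*,\mu^*)^\top\delta=0 .
\]
By (F2), some $\cB''\in\Pi(\cB,j)$ is feasible at $x^*$. It has the same objective value as $\cB$ there, so $\cB''\in\cO(x^*)$. Suppose that $\cB''\in\cS$. Then $\cB''$ is feasible at $x^\circ$, where by (F2) it has the same basic solution as $\cB'$. The two bases are distinct members of $\Pi(\cB,j)$, so they are neighbors, and $i$ is the index that leaves when passing from $\cB''$ to $\cB'$. They thus form a pair~\eqref{eq:pair} with $y^{\cB''}_i(x^\circ)=0$, which is excluded in case~(b). Hence $\cB''$ is a candidate.

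The set $Z$ and the path to an accepting node form a certificate of $O(t\log(m+1))$ bits, which proves the membership claims.
\end{proof}

The optimal sets in~\eqref{eq:star} have dimension $g$ and are unbounded for $g\ge2$. Neither feature is needed for hardness, although we obtain weaker bounds without them.

\begin{theorem}[Polygons, RHS]\label{thm:polygon}
Problems \PList\ and \PNum\ remain $\NP$-hard if the objective function is zero, $n-m=2$, and all feasible sets are bounded. In this case, \PList\ cannot be solved in time $2^{o(t)}L^{O(1)}$ under ETH, and \PNum\ cannot be solved in time $O(L^{t-2-\varepsilon})$ for any fixed $t\ge4$ and $\varepsilon>0$ under SETH.
\end{theorem}
\begin{proof}
With $X=X_\Gamma$ and $h$ as in~\eqref{eq:h}, replace~\eqref{eq:star} by
\[
  4j\,w_1+2w_2+z_{j,a}=2g^2+2j^2+h_{j,a}\quad(j\in[g],\ a\in[q+2]),\qquad w,z\ge0 .
\]
Let $h_j\coloneqq\min_ah_{j,a}\in[1,2]$. In the $w$-plane, the feasible set is the bounded polygon given by $w\ge0$ and $w_2\le f_j(w_1)\coloneqq g^2+j^2-2jw_1+h_j/2$ for $j\in[g]$. We have $f_j(j)>0$ and $f_i(j)-f_j(j)\ge(i-j)^2-\frac12>0$ for $i\ne j$. So the polygon has exactly $g+2$ edges. In cyclic order, they lie on $w_1=0$, on the graphs of $f_1,\dots,f_g$, and on $w_2=0$.

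Associate $w_1$ and $w_2$ with the two edges on the axes, and the variables $z_{j,a}$ with $a\in M_j$ with the edge of $f_j$. A basis is feasible if and only if its two nonbasic variables are associated with consecutive edges. There are thus exactly $g+2$ feasible bases if all $j$ are settled, and more otherwise.

For \PNum, take the basis of all $z$-variables and $t=g+2$. For \PList, take $q=2$ and list all bases whose nonbasic variables come from two cyclically consecutive sets among
\[
  \{w_1\},\ \{z_{1,1},z_{1,2}\},\ \dots,\ \{z_{g,1},z_{g,2}\},\ \{w_2\},
\]
so that $t=4g+1$. In both cases, the witnesses are the parameters that settle all $j$. The claims follow from Lemma~\ref{lem:sel}(i) and~(iii) as before.
\end{proof}

We close with two remarks on the role of the parameters.

\begin{remark}[Interval right-hand sides]\label{rem:box}
Theorems~\ref{thm:list-hard}, \ref{thm:deg-hard}, \ref{thm:num-hard} and~\ref{thm:polygon} remain true if $X=[0,1]^k$ and every parameter is the right-hand side of exactly one row and occurs nowhere else. Write $X_\Gamma=\{x\mid Dx\le d\}$, introduce variables $x',z'\ge0$ of cost zero, and use the constraints
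\[
  Ay-Bx'=b,\qquad Dx'+z'=d,\qquad x'=x .
\]
The last two groups of rows involve only as many columns as there are rows, so $x'$ and $z'$ belong to every basis. The new LP is infeasible for $x\notin X_\Gamma$. For $x\in X_\Gamma$, its bases and solutions correspond bijectively to those of the old one.
\end{remark}

\begin{remark}[OF]\label{rem:of}
All three problems are tractable if the right-hand side is fixed, i.e., if $B=0$. For \PList, test one relative interior point $x^\circ$ of $R(\{\cB_0\})$ for every $\cB_0\in\cF$. For the other two problems, test one relative interior point $(x^\circ,\mu^\circ)$ of $Q(Z)$ with $Z=\{i\in\bB\mid\bar y_i=0\}$. Every witness $x^*$ occurs in one of these polyhedra. By \textnormal{(F4)}, each reduced cost vanishing at the interior point also vanishes at the witness. As the feasible set is constant, every optimal solution for $x^\circ$ is optimal for $x^*$, so $x^\circ$ is a witness too.
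\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined how the tractability of the pessimistic target basis problem of~\cite{BD25} deteriorates when $t$ bases are tolerated. Each of the three relaxations remains polynomial for fixed $t$, but they depend on $t$ in very different ways; see Table~\ref{tab:overview}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Problem} & \textbf{Complete for} & \textbf{Time} & \textbf{Excluded by SETH} & \textbf{Reference}\\
\midrule
List & $\NP$ & $3^{t/3}$ & $(3^{1/3}-\varepsilon)^tL^{O(1)}$ & Th.~\ref{thm:list-hard}, \ref{thm:list-alg}\\
Deg & $\betaP$, $\WP$ & $m^{\lfloor\log_2t\rfloor}$ & $O(L^{\lfloor\log_2t\rfloor-\varepsilon})$, $t\ge4$ & Th.~\ref{thm:deg-hard}, \ref{thm:deg-alg}\\
Num & $\NP$, $\WP$ & $m^{t-1}$ & $O(L^{t-1-\varepsilon})$, $t\ge3$ & Th.~\ref{thm:num-hard}, \ref{thm:num-alg}\\
\bottomrule
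\end{tabular}
\caption{Results for the three relaxations. The third column omits a factor $L^{O(1)}$ whose degree does not depend on $t$, and $\WP$ refers to the parameter $t$. The lower bounds hold for $C=0$. For $B=0$, all three problems are tractable.}
\label{tab:overview}
\end{table}

The three bounds reflect the cost of one choice among $q$ blocking constraints. It takes $q$ entries of a list, it doubles the number of bases at a degenerate vertex, and it adds one basis at the far end of an optimal edge. The algorithms show that no LP offers such choices more cheaply, even with a coupled objective function and right-hand side.

We do not know the optimal base for \PList\ when all optimal sets are bounded. Theorems~\ref{thm:list-alg} and~\ref{thm:polygon} show that, under ETH, it is larger than $1$ and at most $3^{1/3}$.

\end{document}
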